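# What Averaging Erases: The Price of Removing Normalization from GRPO

Claude

*Autonomous unpublished manuscript*

## Abstract

GRPO divides each prompt's gradient by its reward standard deviation before averaging over the batch. This division has been explained as an adaptive step size, which suggests that a good enough optimizer could do the same job. We prove that none can do so cheaply, and we determine the cost. Fix the number $G$ of responses per prompt and let $B$ be the batch size. There are log-linear problems that GRPO solves in $\mathrm{polylog}(B)$ steps, on which every optimizer given the unnormalized batch gradient and the mean reward needs $B^{2\lfloor G/2\rfloor-2}$ steps, up to logarithmic factors. The exponent is optimal. When $G$ grows, the separation becomes exponential. With small gradient noise, it holds against every architecture and every method of bounded degree in the rewards.

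## 1 Introduction

Critic-free policy gradient methods for language models sample several responses to a prompt and center their rewards. GRPO [18] also divides by the group's standard deviation, while RLOO [3] and Dr. GRPO [14] do not. Ge, Yin, Liang and Zhang [9] interpret this division as a step size adapted to local curvature. For orthogonal prompts, they derive a better convergence bound for GRPO than for REINFORCE.

Is the normalization necessary? A comparison of two upper bounds cannot settle this. A lower bound for plain REINFORCE would not settle it either, since momentum, Adam or a quasi-Newton method might recover the gain. Our starting point is that normalization acts *before* the batch is averaged, whereas the optimizer acts *after*. Averaging suppresses each successive moment of the per-prompt data by a further factor of $\sqrt B$. The GRPO direction depends on moments of order almost $G$, so the average can all but erase it.

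We turn this observation into matching lower and upper bounds for sampled algorithms with finite groups. The main lower bound allows exact arithmetic and unlimited computation, and it concerns accuracy rather than gradient norms. To our knowledge, it is the first separation between GRPO and all optimizers for unnormalized policy gradients.

**Contributions.**

- We assign a degree $D$ to every normalization rule and show that removing the rule costs a factor $\widetilde\Theta(B^D)$ in the worst case. For GRPO, $D=2\lfloor G/2\rfloor-2$.
- We give an estimator that reconstructs the normalized gradient from $O(B^D)$ unnormalized batches, for any policy whose score has a finite fourth moment.
- We prove an exponential separation for growing groups. With gradient noise, it also covers learned critics, curvature estimates, pairwise losses and repeated clipped updates.

## 2 Preliminaries and problem setting

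**Notation.** We write $[d]=\{1,\dots,d\}$ and $\|\cdot\|$ for the Euclidean norm. The notation $\widetilde\Theta$ hides powers of $\log B$ and constants that depend on $G$ and the rule.

**Problem setup.** A *group* consists of a random prompt $q$, independent responses $o_1,\dots,o_G\sim\pi_\theta(\cdot\mid q)$, and their rewards $r\in\{0,1\}^G$. Let $J_q$ be the success probability on $q$, and let $J=\mathbb E_qJ_q$ be the accuracy. The group's success count and unnormalized gradient are

$$k=\sum_{j=1}^G r_j,\qquad g=\frac1G\sum_{j=1}^G\Big(r_j-\frac kG\Big)\nabla\log\pi_\theta(o_j\mid q).$$

Note that $g=0$ when $k\in\{0,G\}$. A *rule* is a function $a:[G-1]\to[1,G]$. Training with this rule draws $B$ fresh independent groups at each step and sets

$$\theta_{t+1}=\theta_t+\frac\eta B\sum_{b=1}^B a(k_b)\,g_b.\tag{1}$$

On-policy GRPO is the rule $a(k)=G/\sqrt{k(G-k)}$. Unnormalized training is $a\equiv1$. We compare (1) with two classes of learners.

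**Definition 1** (Unnormalized optimizer)**.** At each step the optimizer chooses $\theta_t$ as an arbitrary randomized function of the past. It receives the exact values of $\sum_bk_b$ and $\sum_bg_b$ for a fresh batch drawn at $\theta_t$.

**Definition 2** (Degree-$\ell$ learner with noise $\tau$)**.** At each step the learner chooses any policy, draws a fresh batch and sees the responses. It then makes a fixed finite number of passes over that batch. In pass $e$ it adaptively chooses vector-valued polynomials $X_{b,e}$ of degree at most $\ell$ in the reward vector $r^{(b)}$ of group $b$, and receives

$$\frac1B\sum_{b=1}^BX_{b,e}\big(r^{(b)}\big)+\frac{\tau}{\sqrt B}Z_e,$$

where the $Z_e$ are independent standard Gaussian vectors. The scale is fixed by requiring $\sum_e\max_r\|X_{b,e}(r)\|^2\le1$ for every $b$.

Both kinds of learner output a policy after $T$ steps.

We use two log-linear policies with $\theta\in\mathbb R^d$, each shared by all prompts. The *softmax policy* is $\pi_\theta(o)\propto e^{\langle\theta,o\rangle}$ on $\{\pm1\}^d$. The *Gaussian policy* is $\pi_\theta=\mathcal N(\theta,I_d)$. In both cases the *answer* contained in a response is $y=\operatorname{sign}(o)\in\{\pm1\}^d$.

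## 3 Main theoretical results

We first attach a polynomial to each rule and use it to build a family of problems. We then bound the cost of solving these problems with and without the rule. Appendices B–D contain the proofs.

**Connection between normalization and polynomial degree.** Let $\deg a$ be the least degree of a polynomial that agrees with $a$ on $[G-1]$. Define

$$w(p)=\frac{G-1}{G}\,\mathbb E\,a\big(1+\mathrm{Bin}(G-2,p)\big),\qquad \mathcal E_D=\min_{\deg P<D}\ \max_{p\in[0,1]}|w(p)-P(p)|.$$

The expected update on prompt $q$ is $w(J_q)\nabla J_q$ (see [8] and Appendix B).

**Lemma 1** (Degree of a rule)**.** We have $\mathcal E_D>0$ whenever $1\le D\le\deg a$. For GRPO, $\deg a=2\lfloor G/2\rfloor-2$. For GRPO with $G\ge65$ and $1\le D\le\sqrt G/7$, moreover, $\mathcal E_D\ge1$.

**The hard problems.** Fix a rule, an integer $1\le D\le\deg a$, a dimension $d$ and a batch size $B$. This forces $G\ge D+2\ge3$. By Appendix C, there are finitely supported probability measures $\nu_{+1},\nu_{-1}$ on $[0,1]$ with

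$$\int P\,d(\nu_{+1}-\nu_{-1})=0\ \text{ if }\deg P<D,\qquad \int w\,d(\nu_{+1}-\nu_{-1})=2\mathcal E_D.\tag{2}$$

Put $\gamma=\min\{\mathcal E_D,1\}$, $\varepsilon=\gamma/(2G^2)$ and $\lambda=1/(2\sqrt B)$.

The problem $\mathcal P_u$ has a hidden target $u\in\{\pm1\}^d$, which every prompt accepts. Prompt $q$ accepts any other answer $y$ with probability $c_q(y)$, independently across responses. There are two kinds of prompt.

- With probability $1-\lambda$, the prompt is a *filler*, and $c_q(y)=1/(G+1)$.
- With probability $\lambda$, it is a *probe*. Draw $i\in[d]$ and $s\in\{\pm1\}$ uniformly, draw $p\sim\nu_{su_i}$, and set $c_q(y)=(1-\varepsilon)p+\varepsilon\mathbf 1\{y_i=s\}$.

These choices belong to the verifier and are independent of anything the policy can read. Learners may know the whole construction except $u$.

The average $J_0=\mathbb E_qc_q(y)$ depends on neither $y$ nor $u$. Hence a policy that answers $u$ with probability $\pi(u)$ has accuracy

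$$J=J_0+(1-J_0)\,\pi(u),\qquad\text{where } J_0\le\frac1{G+1}+\frac1{2\sqrt B}.\tag{3}$$

A learner *makes progress* if some policy that it queries or outputs has accuracy above $J_0+2^{-d/2}$. In the lower bounds $u$ is uniformly random, so they also hold for a worst-case $u$.

**Convergence rates.** With normalization, the number of steps does not depend on $B$.

**Theorem 1** (Normalized training)**.** Let $\delta\in(0,\frac12]$, $\Lambda=2240\,G^2d^4/(\gamma^2\delta^3)$ and $T\ge2d^2G^2\Lambda^2/\delta$. For either policy and every $u$, update (1) with $\theta_0=0$ and $\eta=\Lambda\sqrt B/T$ satisfies

$$\Pr\big(J(\theta_T)\ge1-\delta\big)\ge1-\delta.$$

This remains true if independent centered noise of variance at most $dG^2/B$ is added to each coordinate of each batch gradient.

**Theorem 2** (Every optimizer, exact arithmetic)**.** For the Gaussian policy, every unnormalized optimizer makes progress within $T$ steps with probability at most

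$$2TBG\,2^{-d/2}+\sqrt{\frac{T\,(2560\,G^3d)^{D+2}}{B^D}}.$$

**Theorem 3** (Every architecture, noisy statistics)**.** If $\tau^2B\ge4$, every degree-$\ell$ learner with noise $\tau$ makes progress within $T$ steps with probability at most

$$2TBG\,2^{-d/2}+\frac{11}{\tau}\sqrt{\frac{T}{(\tau^2B)^{\lfloor D/\ell\rfloor}}}.$$

For the softmax policy, $\|a(k)g\|\le G\sqrt d$. Theorem 1 therefore tolerates the noise of Definition 2 for every $\tau\le1$.

The next theorem limits how large the gap can be on any problem.

**Theorem 4** (Reconstruction)**.** Consider any problem, policy and parameter $\theta$ with $\mathbb E\|\nabla\log\pi_\theta(o\mid q)\|^4\le R^4$.

(a) If $D=\deg a\ge1$, an unnormalized optimizer can use $(D+1)B^D$ batches to compute an unbiased estimate of $\mathbb E[a(k)g]$ with variance at most $CR^2/B$. The constant $C$ depends only on $G$ and $a$.

(b) For GRPO with $G\ge4$, it can achieve mean squared error at most $2R^2/B$ with $\exp\big(O(\sqrt G\log^2(GB))\big)$ batches.

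One normalized batch has variance at most $G^2R^2/B$. So part (a) reproduces one step of (1) to the same order of accuracy.

**Corollary 1** (The price of removing normalization)**.** Fix $G$ and a rule with $D=\deg a\ge1$. Let $B\to\infty$ and $d=\lceil2(D+2)\log_2B\rceil$, and use the Gaussian policy. Update (1) reaches accuracy $0.99$ with probability $0.99$ in $\mathrm{polylog}(B)$ steps. The best unnormalized optimizer needs $\widetilde\Theta(B^D)$ steps. For GRPO this is

$$\widetilde\Theta\big(B^{\,2\lfloor G/2\rfloor-2}\big).$$

**Corollary 2** (Exponential separation)**.** Take the GRPO rule with $G=49d^2$, $D=d$ and $B=G^4$, and let $d\to\infty$. GRPO reaches accuracy $0.99$ with probability $0.99$ using $\mathrm{poly}(d)$ responses. After $2^{d/4}$ steps, each of the following still has accuracy $o(1)$ with probability $1-o(1)$:

- any unnormalized optimizer for the Gaussian policy;
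- any learner of fixed degree with noise $\tau=1/G$.

For $B$ polynomial in $G$, the cost is thus at least $\exp(\Omega(\sqrt G))$. Theorem 4(b) matches this up to logarithms in the exponent.

**Proof sketch.** By (2), probes that favor the correct value of $y_i$ receive more weight under $w$ than probes that favor the wrong value. Every coordinate of (1) therefore drifts toward $u$. Also by (2), products of at most $D$ rewards have expectations independent of $u$ until the target is sampled. We replace the groups of a batch one at a time and show that the remaining groups hide all higher moments. For Theorem 4, a complex linear combination of $D+1$ batch sums has the same low-order moments as a single group.

## 4 Methods covered by the lower bounds

Definition 1 includes SGD, momentum, Adam, matrix preconditioners built from past gradients, and line searches on fresh batches. It also includes division by the batch-wide reward standard deviation, which is a function of $\sum_bk_b$. This is the global normalization that [10] compares experimentally with GRPO.

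Definition 2 includes any combination of the statistics in Table 1, subject to its scale and noise conventions. In particular, access to the batch's curvature and its average reward variance does not remove the separation.

| Per-group statistic | Degree in the rewards, at most |
|---|---|
| Fisher matrix; gradient of an entropy or KL term | 0 |
| REINFORCE, RLOO or Dr. GRPO gradient; their Hessian estimators | 1 |
| Gradient of a squared-loss critic | 1 |
| Within-prompt reward variance; $gg^\top$ | 2 |
| Preference loss summed over correct–incorrect pairs | 2 |
| Clipped surrogate with mean-centered advantages | 2 |

Table 1: Statistics available to low-degree learners. The last row holds because the positive and negative parts of $r_j-k/G$ are $r_j(1-k/G)$ and $(1-r_j)k/G$.

## 5 Conclusion

Per-prompt normalization changes the information that reaches the optimizer. Recovering that information after averaging costs, in the worst case, the batch size raised to the degree of the rule. For GRPO the factor is $1$ at $G=2,3$, then $B^2$ at $G=4$ and $B^6$ at $G=8$. The step-size interpretation describes what normalization does to one prompt. When prompts share parameters, no adaptive treatment of their average can efficiently replace it.

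## A Related works

**Normalization in GRPO.** The closest work is [9], which bounds per-prompt curvature by reward variance. Its extension [10] removes orthogonality for an importance-sampled variant. Both compare upper bounds on gradient norms for specific algorithms. Davis and Recht [8] show that advantage rules optimize transforms of the success probability. The formula for $w$ is a case of their calculation.

**Lower bounds for policy gradients.** Mousavi-Hosseini and Erdogdu [15] give minimax bounds for post-training under a margin condition. Paczolay et al. [17] give oracle lower bounds for finding stationary points. He et al. [12] determine the margin below which sampled group updates can permanently lose a solvable prompt. These results do not compare normalization before averaging with arbitrary processing after it.

**Learning from averaged gradients.** Definition 2 follows the noisy and finite-precision gradient models of [1, 2]. In supervised learning, nonlinear label transformations are known to beat queries that are linear in the label; see [7]. A single binary reward has no nonlinear transformations, so here the nonlinearity has to come from the group. Theorem 2 also needs no precision limit or added noise.

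**Techniques.** Moment-matching measures obtained from polynomial approximation are classical [6, 13], and [5] develops their Boolean counterpart. Our use of Markov's inequality follows [16]. The principle that the first unmatched moment governs estimation under heavy noise appears in [4]. Replacing one summand at a time is Lindeberg's method. The complex weights in Theorem 4 adapt Good's formula for cumulants [11].

## B Extra Notations and Update Formulae

The Hellinger distance is defined by $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use the following standard facts.

- $H$ is a metric, it dominates total variation, and $H^2\le2$.
- $H^2$ is jointly convex and does not increase under randomized post-processing.
- If two $T$-step processes have conditional laws within distance $h$ after every common history, their joint laws are within $h\sqrt T$. This follows by multiplying the lower bounds $1-h^2/2$ on the conditional affinities.

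To compute the expected update, fix a prompt with $J_q=p\in(0,1)$. Given $k$, the vector $g$ is $k(G-k)/G^2$ times the difference between the mean scores of accepted and rejected responses. That difference has expectation $\nabla J_q/p+\nabla J_q/(1-p)$. Therefore

$$\mathbb E[a(k)g\mid q]=\sum_{k=1}^{G-1}\binom Gk\frac{k(G-k)}{G^2}\,a(k)\,p^{k-1}(1-p)^{G-1-k}\,\nabla J_q=w(p)\nabla J_q.\tag{4}$$

Since $1\le a\le G$, differentiating the binomial expectation gives

$$w\ge\frac{G-1}G,\qquad |w'|\le(G-2)\max_k|a(k+1)-a(k)|\le G^2.\tag{5}$$

## C Analysis of the Normalization Weight

*Proof of Lemma 1.* Let $\Delta$ be the forward difference. Newton's interpolation formula and the identity $\mathbb E\binom{\mathrm{Bin}(n,p)}j=\binom njp^j$ give

$$w(p)=\frac{G-1}G\sum_{j=0}^{G-2}\Delta^ja(1)\binom{G-2}jp^j.$$

Thus $\deg w=\deg a$, which proves the first claim.

For GRPO, $a(k)=Gx^{-1/2}$ with $x=k(G-k)$, and $x$ takes $\lfloor G/2\rfloor$ distinct values. No derivative of $x^{-1/2}$ vanishes on $(0,\infty)$, so its divided differences are nonzero. Its interpolant at these values therefore has degree exactly $\lfloor G/2\rfloor-1$. Substituting $x=k(G-k)$ gives a polynomial of degree $2\lfloor G/2\rfloor-2\le G-2$. By uniqueness, this is the interpolant of $a$.

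For the last claim, put $W=\sqrt{G-1}$, so that $0\le w\le W=w(0)$. By Jensen's inequality,

$$w(p)^2\le(G-1)^2\sum_{k=1}^{G-1}\binom{G-2}{k-1}\frac{p^{k-1}(1-p)^{G-1-k}}{k(G-k)}\le\frac{W^2}{Gp(1-p)},$$

where we used $\binom{G-2}{k-1}/(k(G-k))=\binom Gk/(G(G-1))$. Hence $w(8/G)\le W/2$.

Suppose a polynomial $P$ of degree less than $D$ is within $W/8$ of $w$. Then $|P-W/2|\le5W/8$ on $[0,1]$, and $P(0)-P(8/G)\ge W/4$. Markov's inequality states that $\max_{[0,1]}|Q'|\le2(\deg Q)^2\max_{[0,1]}|Q|$ for every polynomial $Q$. It gives

$$\frac W4\le\frac8G\cdot2D^2\cdot\frac{5W}8\le\frac{10}{49}W,$$

a contradiction. So $\mathcal E_D>W/8\ge1$. □

*Construction of the measures in (2).* Let $P^*$ attain $\mathcal E_D$. By the equioscillation theorem [19, Theorem 10.1], $w-P^*$ takes the values $\pm\mathcal E_D$ alternately at some points $p_0<\dots<p_D$. The divided difference at these points annihilates polynomials of degree less than $D$, and its coefficients alternate in sign. Scale the coefficients to have absolute sum $2$ and the same signs as $w-P^*$. They sum to zero, so their positive and negative parts are probability measures. These are $\nu_{+1}$ and $\nu_{-1}$. □

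## D Convergence Analysis of the Main Results

### D.1 Normalized training

Under either policy the coordinates of $y$ are independent, and $m_i:=\Pr(y_i=u_i)=\psi(u_i\theta_i)$. Here $\psi(x)=1/(1+e^{-2x})$ for the softmax policy, and $\psi$ is the normal distribution function for the Gaussian policy.

**Lemma 2** (Uniform drift)**.** For all $\theta$ and $i$,

$$u_i\,\mathbb E[a(k)g_i]\ge\kappa\,\psi'(u_i\theta_i),\qquad \kappa=\frac{\gamma^2}{8G^2d\sqrt B}.$$

*Proof.* By (4), it suffices to show that $\mathbb E_q[w(J_q)\,\partial J_q/\partial m_i]\ge\kappa$. Let $N=\prod_jm_j$. Then

$$J_q=\mathbb E_yc_q(y)+N\big(1-c_q(u)\big),$$

where $c_q(u)$ is given by the same formula as for other answers.

The derivative of the second term is nonnegative for every prompt. For fillers it is at least $NG/(G+1)$. By (5), this term contributes at least

$$(1-\lambda)\frac{G-1}{G+1}N\ge\frac N4.$$

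The first term depends on $m_i$ only for probes with index $i$, where its derivative is $\varepsilon su_i$. Each value of $s$ has probability mass $\lambda/(2d)$, and $|J_q-p|\le\varepsilon+N$. By (2) and (5), this term contributes at least

$$\frac{\lambda\varepsilon}{2d}\Big(2\mathcal E_D-2G^2(\varepsilon+N)\Big)\ge\frac{\lambda\varepsilon\gamma}{2d}-\frac{\lambda\gamma N}{2d}\ge\kappa-\frac N4.$$

Adding the two contributions proves the lemma. □

*Proof of Theorem 1.* Let $L=\frac12\log(d/\delta)$ for the softmax policy and $L=\sqrt{2\log(d/\delta)}$ for the Gaussian policy. In both cases,

$$\psi(L)\ge1-\frac\delta d,\qquad L+1\le\frac{2d}\delta,\qquad \psi'\ge\frac{\delta^2}{140d^2}\ \text{ on }[-1,L+2].$$

The last bound uses $\psi'(x)\ge\frac12e^{-2|x|}$ in the first case and $(L+2)^2/2\le L^2+4$ in the second.

Write $u_i\theta_{t,i}=A_{t,i}+M_{t,i}$, where $A_{t,i}$ is the sum of the conditional mean increments and $M_{t,i}$ is a martingale. By Lemma 2, $A_{t,i}$ is nondecreasing.

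Each score coordinate has second moment at most $1$, so $\mathbb E(a(k)g_i)^2\le G^2$. Including the optional noise, each martingale increment has variance at most $2\eta^2dG^2/B$. Kolmogorov's maximal inequality and a union bound give

$$\Pr\Big(\max_{i,\,t\le T}|M_{t,i}|>1\Big)\le\frac{2d^2G^2\eta^2T}B=\frac{2d^2G^2\Lambda^2}T\le\delta.$$

Work outside this event, and suppose that $A_{T,i}<L+1$. Then $u_i\theta_{t,i}\in[-1,L+2]$ for all $t\le T$. Lemma 2 gives

$$A_{T,i}\ge\eta T\kappa\,\frac{\delta^2}{140d^2}=\frac{2d}\delta\ge L+1,$$

a contradiction. Hence $u_i\theta_{T,i}\ge L$ for every $i$, and $J(\theta_T)\ge\prod_im_i\ge1-\delta$. □

### D.2 Auxiliary lemmas for the lower bounds

Let $\mathcal P_u^\circ$ be the problem that uses the acceptance probability $c_q(y)$ at every answer, including $y=u$. We compare it with $\mathcal P^\circ_{\mathbf 1}$, where $\mathbf 1=(1,\dots,1)$.

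**Lemma 3** (Matching moments)**.** In $\mathcal P_u^\circ$, condition on a group's responses and on its prompt being a probe. The expectation of every polynomial of degree at most $D$ in its rewards is independent of $u$.

*Proof.* The rewards are binary, so it suffices to consider $\prod_{j\in S}r_j$ with $|S|\le D$. The responses are independent of $(i,s,p)$. Condition also on $i$, and let

$$Q_s(p)=\prod_{j\in S}\big((1-\varepsilon)p+\varepsilon\mathbf 1\{y_{j,i}=s\}\big).$$

The expectation is $\frac12\sum_s\int Q_s\,d\nu_{su_i}$. Its values for $u_i=1$ and $u_i=-1$ differ by

$$\frac12\int(Q_{+1}-Q_{-1})\,d(\nu_{+1}-\nu_{-1}).$$

The leading coefficients of $Q_{+1}$ and $Q_{-1}$ agree, so the integrand has degree less than $D$. The integral vanishes by (2). □

**Lemma 4** (Reduction to one step)**.** Suppose that, for every $u$ and every history, the laws of one step's observations under $\mathcal P_u^\circ$ and $\mathcal P_{\mathbf 1}^\circ$ are within Hellinger distance $h$. Then the learner makes progress with probability at most $2TBG\,2^{-d/2}+h\sqrt T$.

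*Proof.* Put $\alpha=2^{-d/2}$. Let $F_u$ be the event that one of the learner's $T+1$ policies has $\pi(u)>\alpha$. By (3), progress implies $F_u$.

Under $\mathcal P_{\mathbf 1}^\circ$ the run is independent of $u$, and every policy satisfies $\mathbb E_u\pi(u)=\alpha^2$. Thus $F_u$ has probability at most $(T+1)\alpha$, averaged over $u$. Passing to $\mathcal P_u^\circ$ adds at most $h\sqrt T$.

Finally, couple the runs on $\mathcal P_u^\circ$ and $\mathcal P_u$ until some sampled answer equals $u$. The probability that this happens before $F_u$ occurs is at most $TBG\alpha$. Since $T+1\le TBG$, the bound follows. □

**Lemma 5** (Taylor remainder)**.** Let $\phi$, $\mu$ and $\mu'$ be probability measures, and let $\mathcal L_\omega(t;z)$ be entire in $t$. Suppose that $\rho\ge2$, $m\ge1$, and:

1. For every $z$ and $j<n$, the coefficient of $t^j$ has the same finite mean under $\omega\sim\mu$ and $\omega\sim\mu'$.
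2. For $|t|=\rho$, the $L^m$ norm of $\mathcal L_\omega(t;z)$ is at most $K$ under both $\mu\otimes\phi$ and $\mu'\otimes\phi$.

Then $\big\|\mathbb E_\mu\mathcal L_\omega(1;\cdot)-\mathbb E_{\mu'}\mathcal L_\omega(1;\cdot)\big\|_{L^m(\phi)}\le4K\rho^{-n}$.

*Proof.* By Cauchy's formula, the remainder at $t=1$ after the first $n$ Taylor terms is

$$\frac1{2\pi\mathrm i}\oint_{|t|=\rho}\frac{\mathcal L_\omega(t;z)}{t^n(t-1)}\,dt.$$

By Minkowski's inequality, its norm under either product measure is at most $K\rho^{-n}\rho/(\rho-1)\le2K\rho^{-n}$. The first $n$ terms cancel in the difference of expectations. Averaging over $\omega$ does not increase the norm. □

For both lower bounds we change the groups of a batch from $\mathcal P_{\mathbf 1}^\circ$ to $\mathcal P_u^\circ$ one at a time. If each replacement moves the observation law by at most $h_1$, then Lemma 4 applies with $h=Bh_1$. The replaced group has the same filler component in both problems. The difference between the two observation densities is therefore $\lambda$ times the difference for a probe.

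### D.3 Every optimizer

*Proof of Theorem 2.* It suffices to prove that one may take

$$h_1^2=\big(2560\,G^3d/B\big)^{D+2}.\tag{6}$$

Since $H^2\le2$, we may assume $B\ge1280\,G^3d$. Put $M=\lfloor B/36\rfloor$, so that $M\ge B/40\ge64G^2d$. Write the responses of a group as $o_j=\theta+\xi_j$. Their scores are the standard Gaussian vectors $\xi_j$.

**Step 1: isolate the noise supplied by other groups.** A filler has $k=0$ and $k=1$ with the same probability, $(G/(G+1))^G\ge1/e$. So each of the events "filler with $k=0$" and "filler with $k=1$" has probability at least $1/6$. A filler's rewards are independent of its scores. Thus $g=0$ in the first case, and in the second

$$g\sim\mathcal N(0,vI_d),\qquad v=\frac{G-1}{G^3}\ge\frac1{2G^2}.$$

Split the other $B-1$ groups into two sets, each of size at least $B/3$. In the first set, select the first $M$ fillers with $k=1$. In the second, select the first $M$ fillers with $k\le1$. By the Chernoff bound, selection fails with probability at most $2e^{-B/144}$. Failure contributes at most $4e^{-B/144}$ to $H^2$.

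Condition on which groups are eligible and on all data of the unselected other groups. These variables have the same law on both sides of the replacement. After subtracting the known terms, the observation is

$$\big(k+Y,\ \ g+\mathcal N(0,(M+Y)vI_d)\big),\qquad Y\sim\mathrm{Bin}(M,\tfrac12),\tag{7}$$

where $(k,g)$ belongs to the replaced group and $Y$ is independent of it.

**Step 2: make the two noises independent.** Take independent standard Gaussian vectors $\zeta_1,\dots,\zeta_G,Z,Z'$, and define

$$X=\frac{g+\sqrt v\sum_j(1-r_j)\zeta_j}{\sqrt{(M-G)v}},\qquad x=k+Y,\qquad z=X+Z.$$

The pair $\big(x,\ \sqrt{(M-G)v}\,z+\sqrt{xv}\,Z'\big)$ has the law (7), because

$$(G-k)+(M-G)+(k+Y)=M+Y.$$

It is a post-processing of $(x,z)$, so it suffices to compare the two laws of $(x,z)$. For fixed $(\xi,\zeta)$, the vector $X$ is affine in $r$.

**Step 3: expand the density.** Use the reference law $\phi=\mathrm{Bin}(M+G,\frac12)\otimes\mathcal N(0,I_d)$. Represent $x$ as the number of positive entries of a uniform $\beta\in\{\pm1\}^{M+G}$. Let $e_j$ denote the $j$th elementary symmetric polynomial, and set

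$$\chi_j(x)=\mathbb E[\beta_1\cdots\beta_j\mid x]=e_j(\beta)\Big/\binom{M+G}j.$$

These functions are orthogonal, with $\mathbb E\chi_j^2=1/\binom{M+G}j$.

The law that fixes the first $G$ signs to be $2r-1$ has density $\prod_{j\le G}(1+(2r_j-1)\beta_j)$. Consequently, given $\omega=(r,\xi,\zeta)$, the density of $(x,z)$ with respect to $\phi$ is $\mathcal L_\omega(1)$, where

$$\mathcal L_\omega(t)=\Big(\sum_{j=0}^Gt^je_j(2r-1)\chi_j(x)\Big)\exp\Big(t\langle X,z\rangle-\frac{t^2}2\|X\|^2\Big).$$

The coefficient of $t^j$ has degree at most $j$ in $r$ and is polynomial in $(\xi,\zeta)$. By Lemma 3, the two probe laws satisfy the first condition of Lemma 5 with $n=D+1$.

For the second condition, orthogonality and a Gaussian integral give

$$\mathbb E_\phi|\mathcal L_\omega(t)|^2\le e^{|t|^2\|X\|^2}\sum_{j=0}^G|t|^{2j}\frac{\binom Gj^2}{\binom{M+G}j}\le\exp\Big(|t|^2\Big(\|X\|^2+\frac{G^2}M\Big)\Big).$$

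Let $\Xi=\sum_j(\|\xi_j\|^2+\|\zeta_j\|^2)$, which is chi-squared with $2Gd$ degrees of freedom under either law. Cauchy–Schwarz gives $\|g\|^2\le\frac1{4G}\sum_j\|\xi_j\|^2$, and hence $\|X\|^2\le4G\Xi/M$. Choose $\rho^2=M/(16G^2d)\ge4$. For $|t|=\rho$,

$$\mathbb E|\mathcal L_\omega(t)|^2\le e^{1/16}\,\mathbb Ee^{\Xi/(4Gd)}=e^{1/16}\Big(1-\frac1{2Gd}\Big)^{-Gd}\le4.$$

Let $f,f'$ be the two densities of $(x,z)$ with respect to $\phi$. Lemma 5 yields

$$\|f-f'\|_{L^2(\phi)}\le8\lambda\rho^{-(D+1)}.\tag{8}$$

**Step 4: bound the density from below.** Let $\Omega=\{x\le M/2+M/(4G)\}$. On $\Omega$,

$$\frac{\Pr(\mathrm{Bin}(M,\frac12)=x)}{\Pr(\mathrm{Bin}(M+G,\frac12)=x)}=\prod_{l=1}^G\Big(2-\frac{2x}{M+l}\Big)\ge\Big(1-\frac1{2G}\Big)^G\ge\frac12.$$

With probability at least $1/6$, the replaced group is a filler with $k=0$. In that case $\mathbb EX=0$ and $\mathbb E\|X\|^2=Gd/(M-G)\le1$. Jensen's inequality then gives $\mathbb E\exp(\langle X,z\rangle-\|X\|^2/2)\ge\frac12$ for every $z$. Therefore $f\ge1/24$ on $\Omega$.

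Outside $\Omega$ we have $Y>M/2+M/(8G)$, since $k\le G\le M/(8G)$. By Hoeffding's inequality, this has probability at most $e^{-M/(32G^2)}$ under either law.

**Step 5: combine the bounds.** On $\Omega$, use $(\sqrt f-\sqrt{f'})^2\le(f-f')^2/f$ and (8). Together with the exceptional events, this bounds the squared distance for one replacement by

$$\frac{384}B\Big(\frac{16G^2d}M\Big)^{D+1}+2e^{-M/(32G^2)}+4e^{-B/144}.$$

Apply $e^{-x}\le(j/x)^j$ with $j=D+2\le G$, and recall that $M\ge B/40$. The sum is at most $7(1280\,G^3d/B)^{D+2}$. Since $D+2\ge3$, this proves (6). □

### D.4 Every architecture

*Proof of Theorem 3.* Put $\sigma=\tau\sqrt B\ge2$ and $n=\lfloor D/\ell\rfloor+1$. Condition on the learner's randomness, on everything it sees when sampling the batch, and on the rewards of the other groups. The observations are then a function of

$$z_e=X_e(r;z_1,\dots,z_{e-1})/\sigma+Z_e,$$

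where $r$ is the reward vector of the replaced group and $X_e$ is its statistic in pass $e$.

Let $\phi$ be the standard Gaussian law on $z=(z_e)_e$. Given $r$, the density of $z$ with respect to $\phi$ is $\mathcal L_r(1)$, where

$$\mathcal L_r(t)=e^{tU-t^2V/2},\qquad U=\frac1\sigma\sum_e\langle X_e,z_e\rangle,\qquad V=\frac1{\sigma^2}\sum_e\|X_e\|^2\le\frac1{\sigma^2}.$$

For fixed $z$, the coefficient of $t^j$ has degree at most $j\ell$ in $r$. By Lemma 3, its means under the two probe laws agree for $j<n$.

For real $c$, integrating out the passes in reverse order gives $\mathbb E_\phi\mathcal L_r(c)=1$. Moreover,

$$|\mathcal L_r(t)|^4\le\mathcal L_r(4\operatorname{Re}t)\,e^{6|t|^2V},\qquad \mathcal L_r(1)^{-2}=\mathcal L_r(-2)\,e^{3V}.$$

Let $f,f'$ be the two densities of $z$. The first relation and Lemma 5, with $\rho=\sigma$ and $m=4$, give $\|f-f'\|_{L^4(\phi)}\le4e^{3/2}\lambda\sigma^{-n}$. The second relation and Jensen's inequality give $\mathbb E_\phi f^{-2}\le e^{3/4}$. By Cauchy–Schwarz,

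$$H^2\le\mathbb E_\phi\frac{(f-f')^2}f\le\|f-f'\|_{L^4(\phi)}^2\,\|1/f\|_{L^2(\phi)}\le(22\lambda\sigma^{-n})^2.$$

Thus we may take $h=11\sqrt B\,\sigma^{-n}=(11/\tau)\,\sigma^{-\lfloor D/\ell\rfloor}$ in Lemma 4. □

### D.5 Reconstruction

*Proof of Theorem 4.* Let $A$ be a real polynomial of degree at most $D$, and put $n=D+1$. Let $z_1,\dots,z_n\in\mathbb C$ be the roots of

$$\sum_{j=0}^n(-1)^j\binom{1/B}jz^{n-j}.$$

Then $\prod_m(1-z_mt)=(1-t)^{1/B}+O(t^{n+1})$. Taking logarithms gives

$$\sum_{m=1}^nz_m^j=\frac1B\qquad(1\le j\le n).\tag{9}$$

Also $|z_m|\le2B^{-1/n}$. Indeed, $|\binom{1/B}j|\le1/B$ for $j\ge1$, so at any larger $|z|$ the leading term exceeds the sum of the others.

Draw $n$ independent batches at $\theta$, with count and gradient sums $(K_m,S_m)$. Define

$$(\tilde k,\tilde g)=\sum_{m=1}^nz_m(K_m,S_m),\qquad \hat g=\operatorname{Re}\big[A(\tilde k)\,\tilde g\big].$$

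Joint cumulants are multilinear and add over independent summands. An order-$j$ cumulant of $(\tilde k,\tilde g)$ is therefore $B\sum_mz_m^j$ times the corresponding cumulant of $(k,g)$. By (9), they agree for $j\le n$. We need only cumulants that contain the gradient at most once, and these exist because $k$ is bounded. Moments are polynomials in cumulants, so

$$\mathbb E\hat g=\mathbb E[A(k)g].$$

(a) Let $A$ interpolate $a$ on $[G-1]$. Since $g=0$ at $k=0$ and $k=G$, the estimate is unbiased for $\mathbb E[a(k)g]$.

By (9), $\tilde k=\mathbb Ek+\sum_mz_m(K_m-B\,\mathbb Ek)$, and similarly for $\tilde g$. Each centered count has $L^{4D}$ norm $O(\sqrt B)$ by Hoeffding's inequality. Each centered gradient sum has $L^4$ norm $O(R\sqrt B)$, by expanding its fourth moment. Since $n\ge2$,

$$\|A(\tilde k)\|_{L^4}=O\big(B^{D(1/2-1/n)}\big),\qquad \|\tilde g\|_{L^4}=O\big(RB^{1/2-1/n}\big).$$

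Hölder's inequality gives

$$\mathbb E\|\hat g\|^2\le CR^2B^{D-1}.\tag{10}$$

Averaging $B^D$ independent copies proves (a).

(b) We use Bernstein's theorem [19, Theorems 8.1 and 8.2]. Suppose a function is analytic and bounded by $K$ inside the ellipse with foci $\pm1$ whose semiaxes sum to $\varrho>1$. Then its $j$th Chebyshev coefficient has modulus at most $2K\varrho^{-j}$, and its degree-$D$ truncation has error at most $2K\varrho^{-D}/(\varrho-1)$ on $[-1,1]$.

The function $Gk^{-1/2}(G-k)^{-1/2}$ is analytic and bounded by $2G$ in the ellipse with foci $1,G-1$ and vertices $\frac12,G-\frac12$. In the variable $x=(2k-G)/(G-2)$, this ellipse has $\varrho\ge1+G^{-1/2}$. A truncation $A$ of degree $D=O(\sqrt G\log(GB))$ therefore has error at most $B^{-1/2}$ on $[1,G-1]$. The bias of $\hat g$ is at most $R/\sqrt B$.

Since $|\tilde k|\le2nBG$, the corresponding $x$ has modulus at most $10nB$. The Chebyshev polynomials satisfy $|T_j(x)|\le(1+2|x|)^j$, so $|A(\tilde k)|\le4Gn(21nB)^D$. Also $\|\tilde g\|_{L^2}\le2nBR$. Hence

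$$\mathbb E\|\hat g\|^2\le R^2\exp\big(O(\sqrt G\log^2(GB))\big).$$

Averaging the stated number of copies reduces the variance to $R^2/B$. □

### D.6 The corollaries

*Proof of Corollary 1.* By Lemma 1, $\gamma$ is a positive constant. Theorem 1 with $\delta=0.01$ gives the bound for (1).

We have $2^{-d/2}\le B^{-D-2}$. By Theorem 2, an optimizer using at most $B^D/\big(4(2560\,G^3d)^{D+2}\big)$ steps makes progress with probability at most $\frac12+o(1)$. For large $B$, accuracy $0.99$ requires progress.

For the matching upper bound, average independent copies of $\hat g$ at $\theta=0$. By Lemma 2, coordinate $i$ of their mean has sign $u_i$ and magnitude $\Omega(1/(d\sqrt B))$. We may take $R^2=2d$. By (10) and Chebyshev's inequality, $O(d^3B^D)$ copies recover all signs with probability $0.99$. Output a sufficiently large multiple of the sign vector. □

*Proof of Corollary 2.* Lemma 1 gives $\gamma=1$ for $d\ge2$, so Theorem 1 uses polynomially many responses.

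For $T\le2^{d/4}$, the first term in Theorems 2 and 3 tends to zero. Their second terms also tend to zero, because

$$\frac{(2560\,G^3d)^{d+2}}{B^d}=(2560\,G^3d)^2\Big(\frac{2560}{49d}\Big)^d\quad\text{and}\quad(\tau^2B)^{-\lfloor d/\ell\rfloor}=G^{-2\lfloor d/\ell\rfloor}$$

are both $e^{-\Omega(d\log d)}$. Finally, $J_0+2^{-d/2}=o(1)$ by (3). □

## E Discussion on the assumptions

**Shared parameters.** Under the orthogonality assumption of [9], an optimizer can recover each prompt's gradient from the batch sum by projection and rescale it. Averaging then hides nothing. An arbitrary architecture can create such separate coordinates for itself, so some precision limit is necessary in Theorem 3; compare [1]. Our noise-free lower bound is proved for the Gaussian policy. The finite softmax policy is covered by Theorem 3.

**Rewards.** The hard problems have one answer that all prompts accept, and other answers are accepted occasionally. They do not satisfy the unique-correct-answer assumption of [9]. For Theorems 1 and 2, there are only $d(D+1)+1$ distinct prompts, and the verifier can be made deterministic. Append to each response an independent uniform number in $[0,1]$, and accept when $y=u$ or when that number is at most $c_q(y)$. The law of $(k,g)$ is unchanged.

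**Worst-case scope.** The hard family is chosen for the given rule and batch size. A learner that can inspect individual groups can normalize them itself, and the bounds do not apply to it. The theorems do not say that normalization helps on every task, and their constants are not predictions for language models. They show that its effect cannot in general be obtained after averaging, except at the cost given in Corollary 1.
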